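# Optimally Stable Orderings of the Chebyshev Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

On convex quadratics, gradient descent attains the minimax rate when its step sizes are the reciprocal Chebyshev nodes, taken in any order. The order decides how much noise is amplified. For the fractal order, whose length is a power of two, Agarwal, Goel and Zhang bound the amplification by $o(\kappa^{1.73})$ for errors in the iterates and by $o(\kappa^{2.73})$ for errors in the gradients, where $\kappa$ is the condition number. We show that the best exponent over all orders is $1$ in both cases. For every $\varepsilon>0$ and every number of steps, we construct a permutation of the Chebyshev steps with amplification $O_\varepsilon(\kappa^{1+\varepsilon})$. No step is added or changed, so the noiseless rate is exactly minimax. The fractal order and its reverse both miss the optimum by a polynomial factor.

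## 1 Introduction

Long steps let gradient descent accelerate without storing anything beyond its current iterate. They also magnify every error made before them. A schedule must therefore specify which steps to take and when to take them.

For quadratics, Young [You53] settled the first choice: the optimal steps are the reciprocal Chebyshev nodes. The standard answer to the second is the recursive permutation of Lebedev and Finogenov [LF71]. Agarwal, Goel and Zhang [AGZ21] proved that this *fractal* order amplifies errors by at most $\mathrm{poly}(\kappa)$ at every iterate. They noted that their bound is worse than what momentum achieves, and asked for stable schedules of arbitrary length.

We determine how far these bounds can be improved by reordering alone. A different permutation makes the Chebyshev steps as tolerant of bounded gradient errors as any first-order method, up to a factor $\kappa^\varepsilon$.

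### 1.1 Our contributions

**The optimal exponent, for every horizon.** The table summarizes Theorem 7 and Proposition 10. The three quantities are defined in Section 2.1.

| Order | Horizon $T$ | Excursion $\mathcal P$ | Iterate errors $\mathcal S$ | Gradient errors $\mathcal G$ |
|---|---|---|---|---|
| Fractal [AGZ21] | $2^k$ | $O(\kappa)$ | $o(\kappa^{1.73})$ | $o(\kappa^{2.73})$ |
| Reversed fractal [AGZ21] | $2^k$ | $1$ | $o(\kappa^{1.73})$ | $o(\kappa^{2.73})$ |
| This paper | any | $O_\varepsilon(\kappa^{\varepsilon})$ | $O_\varepsilon(\kappa^{1+\varepsilon})$ | $O_\varepsilon(\kappa^{1+\varepsilon})$ |
| Every order | $\ge\sqrt\kappa$ | $\ge1$ | $\Omega(\kappa)$ | $\Omega(\kappa)$ |

For fixed $\varepsilon$, the construction takes time polynomial in $T$. Its constants are very large, and we do not propose it as a practical schedule.

**A new order is necessary.** For $T\asymp\sqrt\kappa$, the fractal order has $\mathcal S=\Omega(\kappa^{3/2})$ and its reverse has $\mathcal S=\Omega(\kappa^{9/8})$. In the same regime every order has $\mathcal P\mathcal G=\Omega(\kappa\log\kappa)$, so our theorem is false with $\varepsilon=0$.

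### 1.2 Related work

**Ordering the roots of a polynomial.** The closest works are [LF71, AGZ21]. Nikolaev and Samarskii [NS72] give a recursive order for arbitrary $T$; we know of no comparable every-iterate bound for it. Van der Corput (bit-reversal) and Leja orders have been used in Richardson iteration [FR88, Rei91], and bit reversal in lattice field theory [BEFJ98]. We borrow the van der Corput order. We also borrow the fact that, on the unit circle, the size of its partial products is governed by binary digit sums [CP11]. Our contribution is to carry this behavior over to an interval, whose endpoints obstruct it.

**Stability from additional steps.** Kelner et al. [KMS+22] stabilize long steps by recursively inserting short ones. He and Jiang [HJ26] insert smaller copies of a Chebyshev-type table into itself. With $O(n)$ steps, they obtain bounded prefix and suffix products and a weighted $\ell_2$ error gain of $O(n^2)$. Insertion changes the residual polynomial and gives up the exact minimax rate. We keep that polynomial, which equioscillates and has no spare damping.

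**Other models.** For Hessians that drift in time, every order of the Chebyshev steps is more sensitive than momentum [PT26]. For general strongly convex objectives, predetermined steps accelerate only partially [AP23, LY26, JH26]. Our results concern a fixed quadratic with additive errors.

## 2 Preliminaries

### 2.1 Perturbed gradient descent

Let $f(x)=\frac12(x-x^*)^\top A(x-x^*)$, where $A$ is symmetric with spectrum in $[m,M]$ and $0<m<M$. Put
$$\kappa=M/m,\qquad K=\min(\kappa,T^2).$$
The iteration $x_{t+1}=x_t-\eta_t\nabla f(x_t)+\xi_t$ satisfies
$$x_{t+1}-x^*=p_{1:t}(A)(x_1-x^*)+\sum_{s=1}^t p_{s+1:t}(A)\,\xi_s,\qquad p_{s:t}(\lambda)=\prod_{j=s}^t(1-\eta_j\lambda).\tag{1}$$
As in [AGZ21], $p_{s:t}$ is an *infix*, $p_{1:t}$ a *prefix* and $p_{s:T}$ a *suffix*. With $\|\cdot\|$ the uniform norm on $[m,M]$, define
$$\mathcal P=\max_{0\le t\le T}\|p_{1:t}\|,\qquad \mathcal S=\max_{t}\sum_{s=1}^t\|p_{s:t}\|,\qquad \mathcal G=\max_t\sum_{s=1}^t M\eta_s\|p_{s+1:t}\|.$$
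The quantity $\mathcal S$ is the infix series of [AGZ21]. Chebyshev steps satisfy $M\eta_s\ge1$, so $\mathcal S\le\mathcal P+\mathcal G$.

### 2.2 Chebyshev nodes as angles

Logarithms are in base 2. Write $\lambda=m+(M-m)\sin^2(\varphi/2)$, and represent the root $1/\eta$ by its angle $y\in(0,\pi)$, called a *node*. Nodes near $0$ are long steps. For a finite multiset $Y$ of nodes and $h\ge0$, let
$$p^h_Y(\varphi)=\prod_{y\in Y}\frac{\cos\varphi-\cos y}{\cosh h-\cos y},\qquad \eta^h(y)=\frac2{\cosh h-\cos y},\qquad V_Y(z)=\sum_{y\in Y}\log|2\cos z-2\cos y|.$$
Then $\log|p_Y^h(z)|=V_Y(z)-V_Y(\mathrm ih)$, and both $|p_Y^h|$ and $\eta^h$ decrease in $h$. Gradient descent corresponds to $h=\omega$, where $\cosh\omega=\frac{M+m}{M-m}$. Its step size at node $y$ is $\eta^\omega(y)/(M-m)$, and $\omega\ge2/\sqrt\kappa$.

For $\alpha\in(0,\pi)$, the *block* $Z(N,\alpha)$ is the set of $N$ nodes with $\cos Ny=\cos\alpha$. It is the root set of a skewed Chebyshev polynomial [LF71, AGZ21]:
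$$p^h_{Z(N,\alpha)}(\varphi)=\frac{\cos N\varphi-\cos\alpha}{\cosh Nh-\cos\alpha}.\tag2$$
The Chebyshev nodes are $Z_T=Z(T,\pi/2)$. The set $Z_{JN}$ is the disjoint union of the blocks $Z(N,\alpha)$ with $\alpha\in Z_J$.

For a cosine polynomial $p$ of degree at most $N$, the maximum principle and Bernstein's inequality give
$$\|p\|\le\max_{\operatorname{Im}z=1/N}|p(z)|\le e\|p\|.\tag3$$

**Lemma 1 (Prefixes and suffixes suffice).** For any order of $Z(N,\alpha)$, any $h\le1/N$ and any $s\le t$,
$$\|p^h_{s+1:t}\|\le35\,\|p^h_{1:t}\|\,\|p^h_{s+1:N}\|.$$

*Proof.* On the line $\operatorname{Im}z=1/N$ we have $|p^h_{1:N}|\ge\frac{\cosh1-1}{\cosh1+1}$. Apply (3) to $p^h_{s+1:t}=p^h_{1:t}\,p^h_{s+1:N}/p^h_{1:N}$. ∎

## 3 An optimally stable schedule

We first order a single block. Section 4 assembles blocks into schedules of any length.

### 3.1 Construction

Fix $\varepsilon\in(0,1/100)$. Let $D=D(\varepsilon)$ be given by Lemma 4 below, and put $R=2^{D+1}$. Choose an integer $B$ sufficiently large in terms of $\varepsilon$, and put $b=2^B$ and $L=B^2$.

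Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, while $C,c>0$ may depend on $\varepsilon$ and $B$. A term $o(B)$ is sublinear as $B\to\infty$ with $\varepsilon$ fixed, uniformly in everything else. We write $u_\pm=\max(\pm u,0)$.

The *comb* of scale $n$ and phase $a\in(0,1)$ is
$$\mathcal C(n,a)=\{(j+a)\pi/n:\ 0\le j<n\}.$$
Its *offset* is $\frac12-a$. For even $n$, we *halve* it into $\mathcal C(\frac n2,\frac a2)$ followed by $\mathcal C(\frac n2,\frac{a+1}2)$. Halving preserves the total offset, and repeated halving produces the van der Corput order.

**Definition 2 (Packet).** A *packet* of scale $n\ge b$ is a set $X$ of nodes with the following data and properties.

1. There is a list of $r\le R$ disjoint combs of scale $n$ with total offset $k+\delta$. Here $k\in\mathbb Z$ and $\delta=\delta^+-\delta^-$, for given numbers $|\delta^\pm|\le\varepsilon$.
2. $X$ agrees with the union of the combs outside the two *zones* $(0,L\pi/n)$ and $(\pi-L\pi/n,\pi)$. It has $rL-k-1$ nodes in the left zone and $rL+k-1$ in the right zone. No node is closer than $1/(Rn)$ to $0$ or $\pi$.
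3. The *loads*
$$\mu=V_X(0)-(2-2\delta)\log n,\qquad \mu'=V_X(\pi)-(2+2\delta)\log n$$
lie in $[-3B,3B]$.

A packet is *terminal* if $n<b^2$ or $b\nmid n$, and we then order it arbitrarily. Otherwise put $n'=n/b$ and $\ell=L\pi/n'$, and split it in three steps.

**Step 1: cuts.** Halve every comb $B$ times to get a list of $rb$ combs of scale $n'$. Call $t\in\{1,\dots,rb-1\}$ a *cut* if $\delta^-$ plus the offset of the first $t$ combs is within $\varepsilon$ of an integer. Let the cuts be $t_1<\dots<t_{q-1}$, and let $\delta_i\in[-\varepsilon,\varepsilon]$ be the signed remainder at $t_i$. Set $t_0=0$, $t_q=rb$, $\delta_0=\delta^-$ and $\delta_q=\delta^+$.

**Step 2: separators.** Let $\nu(t)$ be the largest $v\le B$ with $2^v\mid t$. Rank the cuts by decreasing $\nu$, breaking ties arbitrarily. If $t_i$ has rank $j$, let $y_i$ be the $j$-th smallest node of $X$ and $y_i'$ the $j$-th largest.

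**Step 3: children.** The child $X_i$ has the combs numbered $t_{i-1}+1,\dots,t_i$ and the remainders $(\delta^-,\delta^+)=(\delta_{i-1},\delta_i)$. It receives the nodes of these combs in $[\ell,\pi-\ell]$. The unused nodes of $X$ in $(0,\ell)$ and $(\pi-\ell,\pi)$ form two *pools*, which are shared among the children as in Lemma 5. The order of $X$ is
$$X_1,\ y_1,\ y_1',\ X_2,\ y_2,\ y_2',\ \dots,\ X_q,$$
with each child ordered recursively.

To order a block $Z(2n,\alpha)$, put its largest node first and its smallest node last. For $n\ge b^2$ the remaining nodes form a packet (Appendix C), which we order as above. For $n<b^2$, any order will do.

### 3.2 Basic properties

The first lemma shows that an offset tilts the potential $V$. The second shows that times with nearly integer offset occur at every binary scale.

**Lemma 3.** For $\varphi\in(0,\pi)$ outside the comb,
$$V_{\mathcal C(n,a)}(\varphi)=\log|2\sin(n\varphi-a\pi)|+(1-2a)\log\tan\frac\varphi2+O\Big(\frac1{n\sin\varphi}\Big).$$

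**Lemma 4.** There is $D=D(\varepsilon)$ with the following property. If a comb is halved $D$ times, then for every real $u$ some nonempty proper initial segment of the resulting list has offset within $\varepsilon$ of $u+\mathbb Z$.

In a split packet, let $P_i$ be everything before $X_{i+1}$, and let $Q_i$ be everything after $X_i$. Let $w(t)$ be the binary digit sum of $t\bmod b$.

**Lemma 5 (Splitting).** The pools can be shared so that every $X_i$ is a packet of scale $n'$ and, for $0<i<q$,
$$\begin{aligned}V_{P_i}(0)+2(\delta_i-\delta_0)\log n'&=(1-\varepsilon)\mu_++w(t_i)+o(B),\\ V_{Q_i}(\pi)-2(\delta_q-\delta_i)\log n'&=(1-\varepsilon)\mu'_++w(-t_i)+o(B).\end{aligned}$$

The proofs are in Appendices A and B.

### 3.3 Stability bounds

**Theorem 6 (Blocks).** Let $N=2n$, where the odd part of $n$ is at most $\varepsilon^{-2}$, and let $h=1/N$. For every $\alpha$, the above order $y^{(1)},\dots,y^{(N)}$ of $Z(N,\alpha)$ satisfies
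$$\max_t\|p^h_{1:t}\|\le CN^{O(\varepsilon)},\qquad \sum_{s=1}^N\eta^h(y^{(s)})\,\|p^h_{s+1:N}\|\le CN^{2+O(\varepsilon)}.\tag4$$

This is proved in Appendix C. Together with the reductions in Section 4, it gives our main result.

**Theorem 7 (Optimal stability exponent).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $0<m<M$ and all $T\ge1$, some order of the $T$ Chebyshev step sizes satisfies
$$\mathcal P\le C_\varepsilon K^\varepsilon,\qquad \mathcal S\le C_\varepsilon K^{1+\varepsilon},\qquad \mathcal G\le C_\varepsilon K^{1+\varepsilon}.$$

### 3.4 Implications for gradient descent

Substituting Theorem 7 into (1) gives the following.

**Corollary 8.** Suppose each gradient has error of norm at most $\zeta$, and each iterate is further perturbed by at most $\zeta'$. Under the order of Theorem 7, for every $t\le T$,
$$\|x_{t+1}-x^*\|\le\|p_{1:t}\|\,\|x_1-x^*\|+C_\varepsilon\kappa^\varepsilon\Big(\frac\zeta m+\kappa\zeta'\Big).$$
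Here $\|p_{1:t}\|\le C_\varepsilon\kappa^\varepsilon$, and $\|p_{1:T}\|=1/\cosh T\omega$ is the minimax value.

**Comparison with momentum.** No method can guarantee error below $\zeta/m$. The objectives $\frac m2(x\pm\zeta/m)^2$ are both consistent with the oracle $x\mapsto mx$, and their minimizers are $2\zeta/m$ apart. Memory can therefore lower the noise floor for bounded gradient errors by at most a factor $C_\varepsilon\kappa^\varepsilon$.

### 3.5 Brief overview of proof ideas

Take $T\asymp\sqrt\kappa$. In any order, the norms of the prefix before a typical step and the suffix after it multiply to $\Omega(T)$ (Appendix E). To keep the prefixes small and the sum of the suffixes near $T^2$, we must nearly attain this bound at most times.

On a circle, the van der Corput order does so. Its prefix and suffix have sizes $2^{w(t)}$ and $2^{w(-t)}$, and these digit sums are complementary. On an interval there are two obstacles.

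First, a nonzero offset costs a power of $T$. An integer offset can be cancelled by moving nodes between the two zones, but a fractional one cannot. We therefore take long steps only at cuts. The longest steps go to the cuts with the shortest binary expansions, where the polynomials are flattest.

Second, the normalization $p(0)=1$ must cancel the fluctuating factor $2^{w(t)}$. The pools let us steer it.

Both corrections cause errors that we bound only crudely. However, the errors from scale $n$ are concentrated at distance about $1/n$ from the endpoints, so they do not accumulate across scales.

## 4 Extensions to all horizons

### 4.1 Arbitrary lengths

For general $T$, we approximate $Z_T$ by the union of $O(1/\varepsilon)$ blocks and a much smaller Chebyshev set, which we treat recursively. The approximation only determines the order. The step sizes are the exact ones.

**Proposition 9.** For every $T$, some order of $Z_T$ satisfies (4) with $N=T$ and $h=0$.

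### 4.2 Concatenating blocks

When $T\gg\sqrt\kappa$, we use groups of about $\kappa^{1/2+\varepsilon}$ nodes. Each complete group is a contraction, which removes the dependence on $T$. Appendix D proves Proposition 9 and then Theorem 7.

## 5 Limits of reordering

### 5.1 Every order

**Proposition 10.** Every order of the Chebyshev steps has $\mathcal G\ge K/2$ and $\mathcal S\ge K/2-1$. If $2\le T\le\sqrt\kappa$, then also $\mathcal P\mathcal G=\Omega(K\log K)$.

### 5.2 The fractal orders

**Proposition 11.** Let $T$ be a power of two with $4\le T\le\sqrt\kappa$. The fractal order has $\mathcal S=\Omega(K^{3/2})$, and its reverse has $\mathcal S=\Omega(K^{9/8})$.

Both propositions are proved in Appendix E.

## 6 Conclusion

Over all orders of the Chebyshev steps, the optimal exponent of noise amplification is 1. It can be approached for every horizon, for iterate errors and gradient errors at once, and with only a small excursion of the noiseless iterates.

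**Open questions.**

- Is there an order with $\mathcal P=O(1)$ and $\mathcal G=O(K\log K)$?
- Does a simple rule with practical constants, such as the Leja order, attain exponent 1?

## Appendix A: Facts about combs

**Proof of Lemma 3.** Let $g(u)=\log|2\sin(u/2)|$, so that $\log|2\cos\varphi-2\cos y|=g(\varphi-y)+g(\varphi+y)$. The product formula for the $2n$-th roots of unity gives
$$\sum_{j=-n}^{n-1}g\big(\varphi-(j+a)\tfrac\pi n\big)=\log|2\sin(n\varphi-a\pi)|.$$
Subtracting this from $V_{\mathcal C(n,a)}(\varphi)$ leaves
$$\sum_{j=0}^{n-1}\Big[g\big(\varphi+(j+a)\tfrac\pi n\big)-g\big(\varphi+(j+1-a)\tfrac\pi n\big)\Big].$$
By the mean value theorem, this is $2a-1$ times a Riemann sum of mesh $\pi/n$ for $\int_\varphi^{\varphi+\pi}g'=-\log\tan\frac\varphi2$. On that interval $g'$ is monotone, with variation $O(1/\sin\varphi)$. ∎

**Proof of Lemma 4.** Choose $j$ with $2^{-j}\le\varepsilon$. Start with the segment consisting of the first half of the comb, and call the second half *current*.

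Suppose the current comb has phase $a\in(\frac12,1)$. Append to the segment its first descendant $j$ halvings down, which has phase $2^{-j}a$. Make the sibling of that descendant current; its phase is again in $(\frac12,1)$.

Two such moves add $1-v$ to the offset, for some $v\in(2^{-j},2^{1-j})$. Within $2^j$ double moves, the offset therefore passes within $2^{-j}$ of every residue modulo 1. Take $D=1+j2^{j+1}$. ∎

## Appendix B: Proof of the splitting lemma

Reflecting $y\mapsto\pi-y$ and reversing all lists preserves the halving rule, Definition 2 and Steps 1–2. It exchanges $\delta^-$ with $\delta^+$, $\mu$ with $\mu'$, $P$ with $Q$, and $w(t)$ with $w(-t)$. We treat the left pool. The argument holds for any sharing of the right pool with the correct counts, so the two pools can be handled independently.

### B.1 Cuts

By Lemma 4, for $0\le v\le B-D$, each aligned run of $2^{v+D}$ combs has in its interior a cut divisible by $2^v$. Hence $t_i-t_{i-1}\le R$ and $q-1\ge2rb/R$. Moreover, the number of cuts with $\nu\ge v$ is at most $r2^{B-v}$, and it is at least $r2^{B-v-D}$ when $v\le B-D$. Writing $\nu_i=\nu(t_i)$, we conclude that $t_i$ has rank $2^{B-\nu_i+o(B)}$.

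Let
$$\iota_i=\sum_{t_{i-1}<t<t_i}\nu(t),\qquad \sigma_i=\nu_{i-1}+\iota_i+\nu_i.$$
At most one integer in $[t_{i-1},t_i]$ is divisible by $2R$. So $\sigma_i$ exceeds the maximum of $\nu$ on that interval by only $o(B)$. Thus
$$\sigma_i\le B+o(B),\qquad \sum_{i=1}^q2^{\sigma_i-B}\le2^{o(B)}\sum_{t=0}^{rb}2^{\nu(t)-B}=2^{o(B)}.\tag5$$
Binary arithmetic also gives
$$w(t)+w(-t)=B-\nu(t)+O(1),\qquad w(t)-w(t-1)=-\nu(t)+O(1).\tag6$$

### B.2 Separators and counts

For $L\pi/n\le y\le\ell$, the packet has $rny/\pi+O(R)$ nodes below $y$. All its nodes are at least $1/(Rn)$. Its $j$-th smallest node in $(0,\ell)$ is therefore $2^{o(B)}j/n$, and
$$\log(n'y_i)=-\nu_i+o(B).\tag7$$
Fewer than $2rb/R$ nodes lie below $1/(Rn')$, so all of them become separators.

Suppose child $i$ has $r_i$ combs, with total offset $k_i+\delta_i-\delta_{i-1}$. Then $k_i\in\mathbb Z$, $|k_i|\le R$ and $\sum_ik_i=k$. The child needs $N_i=r_iL-k_i-1$ nodes from the left pool. These numbers sum to $rbL-k-q$, which is the size of the pool. Any sharing with the required counts thus satisfies items 1 and 2 of Definition 2.

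### B.3 Loads

Let $G(y)=\log(2-2\cos y)$, so that $V_Y(0)=\sum_{y\in Y}G(y)$. Let $\mu_i,\mu_i'$ be the loads of $X_i$, and define
$$g_i=-2\log n'-G(y_i)-G(y_i')\quad(i<q),\qquad g_q=(2-2\delta)B,\qquad v_i=\sum_{j\le i}(\mu_j-g_j).$$
By (7), $g_i=2\nu_i+o(B)$ for $i<q$. Additivity of $V$ gives $v_q=\mu$ for every sharing. For $0<i<q$ it gives
$$\begin{aligned}V_{P_i}(0)+2(\delta_i-\delta_0)\log n'&=v_i,\\ V_{Q_i}(0)+2(\delta_q-\delta_i)\log n'&=\mu+g_q-v_i-g_i.\end{aligned}\tag8$$

We next find how $\mu_i$ depends on the sharing. We have $G(y)=2\log y+O(\ell^2)$ on $(0,\ell)$, and $G(y)=2+O(\ell^2)$ on $(\pi-\ell,\pi)$. Since $n'\ge b$, these errors total $O(RL^3/b)=O(1)$ over both pools.

For a single comb, compare $G$ with its chord on each cell of length $\pi/n'$. Using $\int_0^\pi G=0$ and the monotonicity of $G'$, we get
$$\begin{aligned}\sum_{j=L}^{n'-1}G\big((j+a)\tfrac\pi{n'}\big)&=\frac{n'}\pi\int_\ell^\pi G+(a-\tfrac12)\big(G(\pi)-G(\ell)\big)+O(1)\\&=-2L\log(\ell/e)-(1-2a)\log n'+O(\log L).\end{aligned}$$
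Sum this over the combs of $X_i$, correct for the $O(R)$ extra or missing nodes on the right, and add the $N_i$ nodes on the left. With $u(y)=2\log(ey/\ell)$, the result is
$$\mu_i=\sum_{y\in X_i,\ y<\ell}u(y)+\beta_i+\rho_i.\tag9$$
Here $\beta_i=o(B)$ does not depend on the sharing, and $\sum_i|\rho_i|=O(1)$.

### B.4 Sharing the pool

Set the targets $v_0^*=0$, $v_q^*=\mu$, and $v_i^*=(1-\varepsilon)\mu_++w(t_i)$ for $0<i<q$. By (9), we want the $u$-sum of child $i$ to be
$$s_i=v_i^*-v_{i-1}^*+g_i-\beta_i=O(B).$$
Since $v_q=v_q^*$, changing $s_q$ by $O(1)$ makes $\sum_is_i$ equal to the $u$-sum of the pool.

Divide the pool into a low part $\{u<0\}$ and a high part $\{u\ge0\}$. By the node count in B.2, at least an eighth of the pool lies below $\ell/4$, where $u<-1$. At least a quarter lies above $\ell/2$, where $u>\frac12$. The means of the two parts therefore satisfy $\bar u_{\rm low}\le-\frac18$ and $\bar u_{\rm high}\ge\frac18$.

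As $s_i/N_i=O(1/B)$, there are real numbers $a_i\in[0,N_i]$ with
$$a_i\bar u_{\rm low}+(N_i-a_i)\bar u_{\rm high}=s_i.$$
Summing over $i$ shows that $\sum_ia_i$ is the size of the low part.

The range of $u$ on the pool has length $O(\log(RL))=o(B)$. Order each part so that the sum of its first $j$ values is within $o(B)$ of $j$ times its mean, for every $j$. To do so, take a value below the mean whenever the running sum is in excess, and a value at least the mean otherwise.

Give children $1,\dots,i$ together the first $\lfloor a_1+\dots+a_i\rfloor$ low nodes, and fill their quotas with high nodes in order. Then $v_i=v_i^*+o(B)$ for every $i$. By (8), this is the first identity of the lemma. The second follows by reflection.

### B.5 The children are packets

We have $\mu_i=v_i-v_{i-1}+g_i$. By (6) and reflection,
$$\begin{aligned}\mu_i&=\nu_i-\iota_i+\mathbf 1_{i=1}(1-\varepsilon)\mu_++\mathbf 1_{i=q}\big(\varepsilon\mu_+-\mu_--2\delta B\big)+o(B),\\ \mu_i'&=\nu_{i-1}-\iota_i+\mathbf 1_{i=q}(1-\varepsilon)\mu'_++\mathbf 1_{i=1}\big(\varepsilon\mu'_+-\mu'_-+2\delta B\big)+o(B).\end{aligned}\tag{10}$$
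Now use (5) and $\nu_0=\nu_q=B$.

- For $1<i<q$, we get $|\mu_i|\le B+o(B)$.
- For $i=1$, we have $\nu_1+\iota_1=o(B)$, so $|\mu_1|\le3(1-\varepsilon)B+o(B)$.
- For $i=q$, we have $\iota_q=o(B)$, so $\mu_q$ is within $7\varepsilon B+o(B)$ of $B-\mu_-\in[-2B,B]$.

In all cases $|\mu_i|\le3B$, and likewise $|\mu_i'|\le3B$. ∎

## Appendix C: Proof of Theorem 6

In this appendix, $p_Y$ and $\eta$ mean $p_Y^0$ and $\eta^0$. They dominate the corresponding quantities for $h>0$.

### C.1 One level

For a packet $X$, let $\Phi(X)=\mu_-+\mu'_+\ge0$. If $X$ is not terminal, give its children the costs
$$\chi_i=\Phi(X)-B+\nu_i\quad(i<q),\qquad\chi_q=0.$$
By (10),
$$\Phi(X_i)\le\iota_i+\nu_{i-1}+\mathbf 1_{i=q}\Phi(X)+O(\varepsilon B).$$
So $\chi_i+\Phi(X_i)\le\Phi(X)+\sigma_i-B+O(\varepsilon B)$ for every $i$, and (5) gives
$$\sum_{i=1}^q2^{\chi_i+\Phi(X_i)}\le2^{\Phi(X)+O(\varepsilon B)}.\tag{11}$$

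Define a tilt, a weight and a localized error by
$$\tau_n(\varphi)=2\log\big(n\cdot\operatorname{median}\{\tfrac1n,\tan\tfrac\varphi2,n\}\big),$$
$$W_n(\varphi)=\max(\varphi,1/n)^2,\qquad E_n(\varphi)=\min\Big(n\sin\varphi,\frac1{n\sin\varphi}\Big).$$

**Lemma 12.** For $0\le i<q$ in the first line and $0<i\le q$ in the second,
$$\begin{aligned}\log\Big(|p_{P_i}(\varphi)|\frac{W_n(\pi-\varphi)}{W_{n'}(\pi-\varphi)}\Big)&\le(\delta_i-\delta_0)\tau_n(\varphi)+O(\varepsilon B)+CE_n(\varphi),\\ \log\Big(|p_{Q_i}(\varphi)|\frac{W_n(\varphi)}{W_{n'}(\varphi)}\Big)&\le\chi_i+(\delta_q-\delta_i)\tau_n(\varphi)+O(\varepsilon B)+CE_n(\varphi).\end{aligned}$$

*Proof.* The sets $P_0$ and $Q_q$ are empty and $W_n\le W_{n'}$, so assume $0<i<q$.

*Near the endpoints.* Definition 2 gives $\sum_{y\in X}\sin^{-2}y\le Cn^2$. Since $|1-u|\le e^u$ for $u\ge0$, every $Y\subseteq X$ satisfies
$$V_Y(\varphi)\le V_Y(0)+Cn^2\varphi^2,\qquad V_Y(\varphi)\le V_Y(\pi)+Cn^2(\pi-\varphi)^2.\tag{12}$$

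*In the middle.* Let $\varphi\in[2\ell,\pi-2\ell]$. The first $t_i$ combs of scale $n'$ merge into at most $r+w(t_i)$ combs of scales between $n'$ and $n$. Their total offset is $\bar k+\delta_i-\delta_0$, where $\bar k=k_1+\dots+k_i$.

Compared with these combs, $P_i$ has $\bar k$ fewer nodes in $(0,\ell)$ and $\bar k$ more in $(\pi-\ell,\pi)$. Up to an error $CE_n$, a node in the first interval contributes $2\log(2\sin\frac\varphi2)$ to $V$, and a node in the second contributes $2\log(2\cos\frac\varphi2)$. At most $C$ nodes are involved. Lemma 3 therefore gives
$$V_{P_i}(\varphi)\le r+w(t_i)+2(\delta_i-\delta_0)\log\tan\tfrac\varphi2+CE_n(\varphi).\tag{13}$$
The same bound holds for $Q_i$, with $w(-t_i)$ and $\delta_q-\delta_i$.

*Endpoint values.* Write $\delta_Y=\delta_i-\delta_0$ for $Y=P_i$, and $\delta_Y=\delta_q-\delta_i$ for $Y=Q_i$. Lemma 5, equation (8) and its reflection give the following values, up to $O(\varepsilon B)$.

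| $Y$ | $V_Y(0)+2\delta_Y\log n$ | $V_Y(\pi)-2\delta_Y\log n$ |
|---|---|---|
| $P_i$ | $\mu_++w(t_i)$ | $2(B-\nu_i)-\mu'_--w(-t_i)$ |
| $Q_i$ | $2(B-\nu_i)-\mu_--w(t_i)$ | $\mu'_++w(-t_i)$ |

*Combining the estimates.* We have $\tau_n=0$ within $1/n$ of $0$, and $\tau_n=4\log n$ within $1/n$ of $\pi$. In the middle, $\tau_n=2\log(n\tan\frac\varphi2)$. At distances between $1/n$ and $2\ell$ from an endpoint we have $E_n\ge c$, so any error of size $C$ is absorbed there.

Subtract $V_Y(0)$ in (12) and (13), and use (6). Up to $O(\varepsilon B)+CE_n$, we obtain these upper bounds on $\log|p_Y|-\delta_Y\tau_n$.

| $Y$ | $\varphi<2\ell$ | middle | $\varphi>\pi-2\ell$ |
|---|---|---|---|
| $P_i$ | $0$ | $0$ | $2B$ |
| $Q_i$ | $0$ | $\mu_--B+\nu_i$ | $\chi_i$ |

The ratio $W_n/W_{n'}$ is at most 1, and it equals $2^{-2B}$ on $[0,1/n]$. This cancels the entry $2B$ for $P_i$, and lowers the first entry for $Q_i$ to $-2B\le\chi_i$. ∎

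### C.2 Summing over levels

Write $n_0=N/2$ for the scale of the block. We may assume $n_0\ge b^2$, since otherwise all quantities in (4) are bounded by $C$.

With $a=\alpha/2\pi<\frac12$, the block is $\mathcal C(n_0,a)\cup\mathcal C(n_0,1-a)$. Remove its extreme nodes $y_*=a\pi/n_0$ and $\pi-y_*$, and call the remainder $X^\circ$. Then
$$V_{X^\circ}(0)=V_{X^\circ}(\pi)=\log\frac{\sin^2\pi a}{\sin^2(\pi a/n_0)}=2\log n_0+O(1).$$
So $X^\circ$ is a packet with $k=\delta^\pm=0$ and $\Phi(X^\circ)=O(1)$.

For a packet $X$ in the recursion tree, let $\chi(X)$ be the total cost along its path from the root. The tree has depth at most $(\log n_0)/B$. Iterating (11) and summing over depths gives
$$\sum_X2^{\chi(X)}\le Cn_0^{O(\varepsilon)}.\tag{14}$$

Let $\mathrm{Pre}(X)$ and $\mathrm{Post}(X)$ be the nodes of $X^\circ$ before and after $X$. Add the inequalities of Lemma 12 along the path to $X$.

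- The weights telescope, and the terms $O(\varepsilon B)$ total $O(\varepsilon\log n_0)$.
- The errors $E_n(\varphi)$ total $O(1)$, because the scales form a geometric sequence.
- The coefficients of the tilts have partial sums $\delta^-(X')$ in the first inequality and $-\delta^+(X')$ in the second, for packets $X'$ on the path. These are at most $\varepsilon$ in absolute value. Also, $\tau_n$ is nondecreasing in $n$ and lies in $[0,4\log n]$. Summation by parts bounds the total tilt by $4\varepsilon\log n_0$.

Consequently, if $X$ has scale $n$,
$$|p_{\mathrm{Pre}(X)}(\varphi)|\,W_{n_0}(\pi-\varphi)\le Cn_0^{O(\varepsilon)}\,W_n(\pi-\varphi),\tag{15}$$
$$|p_{\mathrm{Post}(X)}(\varphi)|\,W_{n_0}(\varphi)\le Cn_0^{O(\varepsilon)}\,2^{\chi(X)}\,W_n(\varphi).\tag{16}$$

For $h=1/N$, the first node $\pi-y_*$ of the block contributes a factor $O(W_{n_0}(\pi-\varphi))$. The last node $y_*$ contributes $O(n_0^2W_{n_0}(\varphi))$. Terminal packets have scale at most $C$, because the odd part of $n_0$ is bounded. Their sizes, step sizes and subproducts are therefore all bounded by $C$.

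### C.3 Suffixes

The last node contributes $\eta^h(y_*)=O(n_0^2)$ to the sum in (4). For any other node $y$, let $U_y$ be the set of nodes of $X^\circ$ after it. It suffices to show that
$$\sum_yH_y\le Cn_0^{O(\varepsilon)},\qquad\text{where }H_y=\eta(y)\max_\varphi W_{n_0}(\varphi)|p_{U_y}(\varphi)|.$$

Suppose first that $y$ is the first node, a separator $y_i'$, or a member of a terminal packet. Then $\eta(y)\le C$, and $U_y$ consists of a subset of a terminal packet $X$ together with $\mathrm{Post}(X)$. By (16), $H_y\le Cn_0^{O(\varepsilon)}2^{\chi(X)}$.

Otherwise $y$ is a separator $y_i$ of a packet $X$ of scale $n$. If $\varphi\ge2\ell$, then
$$\eta(y)|p_{U_y}(\varphi)|=\frac{|p_{\mathrm{Post}(X_i)}(\varphi)|}{\sin^2(\varphi/2)-\sin^2(y/2)}\le\frac{C\,|p_{\mathrm{Post}(X_i)}(\varphi)|}{W_{n'}(\varphi)}.$$
If $\varphi<2\ell$, apply (12) to $Q_i\setminus\{y\}$ and use $\eta(y)\le Cn^2$. This gives
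$$\eta(y)|p_{U_y}(\varphi)|\le\frac{C\,|p_{\mathrm{Post}(X)}(\varphi)|}{W_n(\varphi)}.$$
By (16), $H_y\le Cn_0^{O(\varepsilon)}(2^{\chi(X_i)}+2^{\chi(X)})$.

Each packet is charged at most $C$ times, so (14) proves the suffix bound.

### C.4 Prefixes

The whole block has norm $O(1)$ by (2). A prefix ending at the first node, at a separator $y_i'$, or in a terminal packet is bounded directly by (15).

It remains to treat a prefix ending at a separator $y_i$ of a packet $X$ of scale $n$. Its nodes in $X^\circ$ are
$$\mathrm{Pre}(X_{i+1})\setminus\{y_i'\}=\mathrm{Pre}(X)\cup\big(P_i\setminus\{y_i'\}\big).$$
If $\pi-\varphi\ge2\ell$, the omitted factor has modulus at least $cW_{n'}(\pi-\varphi)$, and we apply (15) to $X_{i+1}$. Otherwise, (12) and Lemma 12 give
$$|p_{P_i\setminus\{y_i'\}}(\varphi)|\le Cn^2|p_{P_i}(\pi)|\le\frac{Cn^{O(\varepsilon)}}{W_n(\pi-\varphi)},$$
and we apply (15) to $X$. ∎

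## Appendix D: Proofs for Section 4

### D.1 Rounding

If $T=T'+T''$, sort the multiset $Z_{T'}\cup Z_{T''}$ and match it with $Z_T$ by rank. We call this *merging*. The number of nodes of $Z_{T'}$ below $y$ is a nearest integer to $T'y/\pi$. Hence a node $y\in Z_{T''}$ moves by
$$\frac\pi T\,\psi(T'y/\pi),\qquad\text{where }\psi(u)=\operatorname{round}(u)-u,\tag{17}$$
with either rounding allowed at ties. By symmetry, every node moves by at most $\pi/(2T)$.

**Lemma 13.** Let $Y$ have $O(1)$ nodes in each interval of length $1/n$. Move each node by at most $d\le1/n$, staying in $(0,\pi)$, and let $\operatorname{Im}z\ge d/2$.

1. $V_Y(z)$ changes by $O(1+nd\log n)$.
2. Suppose $Y$ is a comb of scale $n$ whose $j$-th node moves by $2d\,\psi(u+j\vartheta)$, where $0<\vartheta<1$. Then the change is $O\big(1+nd(\vartheta\log n+1/\vartheta)\big)$.

*Proof.* We may assume $\varphi=\operatorname{Re}z\in[0,\pi]$. For $k=1,2$, the function $F(y)=\log|2\cos z-2\cos y|$ satisfies $|F^{(k)}(y)|=O((|y-\varphi|+d)^{-k})$ on $(0,\pi)$. Part 1 follows from the mean value theorem.

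For part 2, the $O(1)$ nodes nearest $\varphi$ and all second-order Taylor terms contribute $O(1)$. The function $\psi$ is periodic, has mean zero, and has bounded variation on a period. Comparison with an integral bounds the sum of any $j$ consecutive displacements by $O(d(\vartheta j+1/\vartheta))$.

At the $j$-th node from $\varphi$ on either side, $F'$ is $O(n/j)$, and it differs from its value at the next node by $O(n/j^2)$. Summing the first-order terms by parts gives the claim. ∎

### D.2 Proof of Proposition 9

Let $J=\lceil1/\varepsilon\rceil$. Given an integer $S\ge\varepsilon^{-3}$, choose $2^v\in(\varepsilon^3S/2,\varepsilon^3S]$. Let $n$ be the largest multiple of $2^v$ with $2J(n+2^v)\le S$. Then
$$S=2Jn+S',\qquad \varepsilon^2S<S'<8\varepsilon^2S,\qquad \varepsilon S/5\le n\le\varepsilon S/2,$$
and the odd part of $n$ is at most $\varepsilon^{-2}$.

Starting from $T_0=T$, iterate $S\mapsto S'$ until the size falls below $\varepsilon^{-3}$. Call the sizes $T_0,T_1,\dots$. Merging embeds each $Z_{T_{k+1}}$ in $Z_{T_k}$. Let $Y_k\subseteq Z_T$ be the image of $Z_{T_k}$ under the composite embedding. Its nodes have moved by $O(\varepsilon^2/T_k)$.

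We run the smallest $Y_k$ first, in any order, followed by the sets $Y_k\setminus Y_{k+1}$ for decreasing $k$. Each of these sets is the image of some $Z_{2Jn}$, which is a union of $J$ blocks. We run those blocks consecutively, each in the order of Theorem 6.

**Inside $Y_k$.** Fix $k$ and put $S=T_k$. In each of the multisets $Z_{S'}\cup Z_{2Jn}$, $Z_S$ and $Y_k$, the $j$-th smallest node is $\Omega(j/S)$. For their subsets, all normalizations $0\le h\le C/S$ therefore agree up to a factor $C$. So do the step sizes of corresponding nodes.

Consider first the unmerged list, consisting of $Z_{S'}$ followed by the $J$ blocks. By (2), $Z_{S'}$ and each complete block have norm at most $C$. Hence (4) holds for this list with $N=S$, when $s$ and $t$ are restricted to positions in the blocks.

A prefix or suffix at such a position consists of $O(1/\varepsilon)$ whole combs, a subset of one block, and possibly $Z_{S'}$. Merge, and evaluate $V$ on the line $\operatorname{Im}z=1/S$.

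- By (17) and part 2 of Lemma 13, with $nd=\Theta(\varepsilon)$ and $\vartheta=S'/n=\Theta(\varepsilon)$, each whole comb changes $V$ by $O(1+\varepsilon^2\log S)$.
- By part 1, the remaining nodes change $V$ by $O(1+\varepsilon\log S)$.
- The same bound from part 1 covers the passage from $Z_S$ to $Y_k$.

By (3), every such norm changes by a factor of at most $CS^{O(\varepsilon)}$. Thus (4), with $N=S$ and $h=0$, holds inside $Y_k$ for the positions in $Y_k\setminus Y_{k+1}$. It holds trivially inside the smallest $Y_k$. This proves the prefix bound.

**Outside $Y_k$.** A suffix of the full schedule also contains $Z_T\setminus Y_k$, whose polynomial is $\cos(Tz)/p^0_{Y_k}(z)$. On the line $\operatorname{Im}z=1/S$, Lemma 13 gives
$$|p^0_{Y_k}(z)|\ge cS^{-O(\varepsilon)}|\cos Sz|\ge cS^{-O(\varepsilon)}.$$
The points of $\pm Y_k$ are at least $2/S$ apart modulo $2\pi$. Now lower $z$ vertically to height $1/T$, and use
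$$\big|\sin\tfrac{z\mp y}2\big|^2=\sin^2\tfrac{\operatorname{Re}z\mp y}2+\sinh^2\tfrac{\operatorname{Im}z}2.$$
The factor of the nearest point shrinks by at most $O(T/S)$. All other factors together shrink by $O(1)$. By (3),
$$\|p^0_{Z_T\setminus Y_k}\|\le C(T/S)S^{O(\varepsilon)}.$$
Level $k$ therefore contributes at most $CT\,T_k^{1+O(\varepsilon)}$ to the suffix sum. The sizes $T_k$ decrease geometrically, so the total is $CT^{2+O(\varepsilon)}$. ∎

### D.3 Proof of Theorem 7

If $\kappa\le3/2$, every factor has norm at most $1/2$, and any order works. Otherwise $M\eta\le3\eta^\omega$ at each node. It suffices to bound $\mathcal P$ and $\mathcal G$ with exponents $O(\varepsilon)$ and $1+O(\varepsilon)$, and then rescale $\varepsilon$.

Let $n$ be the least power of two exceeding $n_\varepsilon\kappa^{1/2+\varepsilon}$, where $n_\varepsilon$ is a sufficiently large constant.

If $T<n/\varepsilon$, then $T\le CK^{1/2+\varepsilon}$. Proposition 9, Lemma 1 and monotonicity in $h$ give the result.

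If $T\ge n/\varepsilon$, then $K=\kappa$. Write $T=2Jn+T'$ with $2n\le T'<4n$. Take as *groups* the set $Z_{T'}$, ordered by Proposition 9, and the $J$ blocks of $Z_{2Jn}$, ordered by Theorem 6. Merge them into $Z_T$ and run the groups consecutively.

A group has size $N\in[2n,4n)$. Apply part 1 of Lemma 13 on the line $\operatorname{Im}z=1/N$ and at the point $\mathrm i\omega$. It shows that merging changes the norm of any subproduct of the group by a factor of at most $Cn^{O(\varepsilon)}$. Each step size changes by a factor $O(1)$.

Since $\omega\ge1/N$, Lemma 1 and monotonicity in $h$ show that each merged group, considered alone, has
$$\mathcal P\le Cn^{O(\varepsilon)},\qquad\mathcal G\le Cn^{2+O(\varepsilon)}.$$
By (2), a complete merged group has norm at most
$$\frac{Cn^{O(\varepsilon)}}{\cosh(2n\omega)-1}\le\frac12,$$
by the choice of $n_\varepsilon$.

An infix that meets several groups is the product of a suffix of one group, some complete groups, and a prefix of another. Summing the resulting geometric series gives $\mathcal P\le Cn^{O(\varepsilon)}$ and $\mathcal G\le Cn^{2+O(\varepsilon)}$ for the whole schedule. ∎

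## Appendix E: Proofs for Section 5

If $2\le T\le\sqrt\kappa$, then $\cosh T\omega\le5$. Hence $|p_Y^\omega|\ge|p_Y^0|/5$ for every $Y\subseteq Z_T$. We write $y^{(s)}$ for the node used at time $s$.

**Proof of Proposition 10.** The smallest root is $m+(M-m)\sin^2\frac\pi{4T}\le2M/K$. The corresponding step alone gives the first two bounds.

For the third, differentiate $p^0_{1:T}=\cos T\varphi$ at $y^{(s)}$ to obtain
$$\big|p^0_{1:s-1}(y^{(s)})\,p^0_{s+1:T}(y^{(s)})\big|=T\tan(y^{(s)}/2).$$
Therefore
$$\mathcal P\mathcal G\ge\frac T5\sum_{y\in Z_T}\tan\frac y2=\Omega(T^2\log T).\qquad∎$$

**Proof of Proposition 11.** In terms of angles, the fractal order of length $T$ is obtained from that of length $T/2$ by replacing each node $2y$ with the pair $y,\pi-y$.

*Forward order.* Each such pair has $|p^0(\pi)|=1$. The step at time $t=T/2+1$ has node $3\pi/(2T)$. For each of the $T/4+1$ odd values $s\le t$, we get
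$$|p^0_{s:t}(\pi)|=\cot^2\frac{3\pi}{4T}=\Omega(T^2).$$
Thus $\mathcal S=\Omega(T^3)$.

*Reversed order.* Its suffixes are the prefixes of the forward order, so we continue to index by the forward order. Let $H_t=-V_{\{y^{(1)},\dots,y^{(t)}\}}(0)$. We use the classical discriminant argument. The identity
$$\prod_{s\ne t}|2\cos y^{(t)}-2\cos y^{(s)}|=\frac T{\sin y^{(t)}}\ge T$$
shows that
$$\frac1T\sum_{t=1}^T\log|p^0_{1:t-1}(y^{(t)})|\ge\frac12\log T+\frac1T\sum_{t=0}^{T-1}H_t.$$

Let $H'$ be the corresponding sequence for length $T/2$. Then $H_{2i}=H_i'$ and $H_{2i-1}=H_i'+\log(2+2\cos y^{(2i-1)})$. The function $\log(2+2\cos y)$ is concave on $[0,\pi/2]$, with endpoint values 2 and 1. Its average over the nodes $y^{(2i-1)}$ is therefore at least $3/2$.

Each doubling thus raises the average of $H_1,\dots,H_T$ by at least $3/4$. Since $H_0=0$ and $H_T=-1$, the right side of the last display is at least $\frac54\log T-1$. Using $\|p^0_{1:T}\|=1$ and the inequality of arithmetic and geometric means, the reversed order has
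$$\mathcal S\ge\frac15\sum_{t=1}^T\|p^0_{1:t-1}\|\ge\frac{T^{9/4}}{10}.\qquad∎$$
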